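# Bandits with Critical Budgets: Exact Regret Lower Bounds and the Suboptimality of B-KL-UCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bernoulli bandits with distinct means in $(0,1)$, in which each arm has a budget billed per impression or per click. A budget consists of an initial endowment, which may depend arbitrarily on the horizon $T$, and a fixed refill rate. For all such budgets we determine the optimal regret of uniformly good policies up to $o(\log T)$, with no separation assumption. A variant of KL-UCB attains it without knowing $T$. Among policies that are not told the endowments, Thompson sampling is optimal.

These results settle the case left open by Combes, Jiang and Srikant, in which the click budgets of the best arms exactly fill the horizon on average. They suggested that their algorithm B-KL-UCB might remain optimal there. We prove that it is suboptimal whenever at least two further arms exist. For click budgets proportional to the horizon or to elapsed time, its regret can be improved by a factor of up to two, and by no more. Thompson sampling achieves the full improvement. The previously stated regret lower bound can also fail in this critical case, and we give the correct one.

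**Categories and Subject Descriptors:** I.2.6 [Computing Methodologies]: Learning

**Keywords:** multi-armed bandits; budgets; cost-per-click; KL-UCB; Thompson sampling

## 1. INTRODUCTION

In a multi-armed bandit, a learner repeatedly samples one of several unknown distributions and tries to collect a large total reward. Lai and Robbins [11] showed that each inferior arm must be sampled logarithmically often, with a constant set by its divergence from the best arm. Both KL-UCB [7] and Thompson sampling [1, 10] attain this constant for Bernoulli rewards.

In ad display the arms are advertisers, and each has a limited budget. Combes, Jiang and Srikant [3] extended the Lai–Robbins theory to this setting. An oracle uses the arms in decreasing order of their means, and the last arm that it reaches, $k^\star$, takes the role of the best arm. Their algorithm B-KL-UCB plays the available arm of highest KL-UCB index. For budgets proportional to $T$, they proved it optimal under cost-per-impression (CPI) billing, and under cost-per-click (CPC) billing with a separation assumption.

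That assumption excludes *critical* budgets, for which the first $k^\star$ arms can pay for exactly $T$ impressions on average. Simulations led the authors to suggest that B-KL-UCB might be optimal there too [3, Section 6.3].

At critical budgets, random fluctuations may leave about $\sqrt T$ rounds that the first $k^\star$ arms cannot fill. This has two effects. Exploration becomes cheaper, because some rounds must go to inferior arms anyway. The learner must also identify the next best arm, but a mistake about it costs only order $\sqrt T$, so half the usual evidence suffices. B-KL-UCB collects the full amount.

### Our contribution

All results concern Bernoulli rewards with distinct means in $(0,1)$, and budgets made of an endowment and a fixed refill rate.

(a) We prove a regret lower bound for all such budgets, and a second one for policies that do not know the endowments (Theorem 4.1). Each is the expectation of an explicit random variable.

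(b) We match the first bound by changing the clock in the KL-UCB index, and the second by Thompson sampling (Theorem 5.1). The bounds agree when every arm is refilled or has an endowment of at least $T^{1-o(1)}$.

(c) For fixed and incremental CPC budgets of linear size, we compute the optimal constant and that of B-KL-UCB, throughout a window of width $\sqrt T$ around criticality (Theorem 6.1). Their largest ratio is exactly two.

(d) We show that the regret inequality in [3, Theorem 4.2] is false for some critical budgets. For nearly critical CPI budgets, B-KL-UCB can miss the optimum by an arbitrarily large factor.

### Related Work

The closest work is [3], which builds on Slivkins [16] and Jiang and Srikant [9]. Running the learner and the oracle on the same reward sequences is an idea from [16, 3]. Both papers have upper bounds that account for the randomness of the oracle's last arm. Neither gives a matching lower bound at criticality, and we know of no later work that does.

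Logarithmic regret for bandits with knapsacks [2] and their variants is known under non-degeneracy or structural assumptions [5, 6, 13, 15]. Those bounds do not identify the optimal constant for our model. Boundary budgets also arise in constrained contextual bandits, where [17] gives an $O(\sqrt T)$ bound. With a budget imposed on each round, KL-UCB and Thompson sampling variants are both optimal [14]. An allowance of free exploration is studied in [8]. Here such an allowance is created by the budgets themselves.

Our lower bound adapts the change of measure of [11] to a random sample size. Replacing time by a local counter in a KL-UCB index is an idea used by Combes and Proutiere [4]. Our analysis of Thompson sampling adapts that of Agrawal and Goyal [1].

Sections 2 and 3 set up the problem. Sections 4 and 5 give the lower and upper bounds, and Section 6 applies them to critical budgets. Section 7 concludes. Proofs are in Section 9 and the appendix.

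## 2. THE MODEL

There are $K\ge2$ arms and $T$ rounds. The $t$-th play of arm $k$ yields $X_k(t)$. These variables are independent and Bernoulli with mean $\mu_k$. The unknown vector $\mu$ lies in the set $\Theta$ of vectors in $(0,1)^K$ with distinct entries. Let $t_k(n)$ be the number of plays of $k$ in rounds $1,\dots,n$.

By round $n$, arm $k$ has received
$$B_k(n)=a_k+\lceil n\rho_k\rceil$$
units of budget. The refill rate $\rho_k\ge0$ is fixed. The endowment $a_k=a_k(T)$ is any nonnegative integer. A CPI arm spends one unit per play, and a CPC arm spends one unit per click.

Let $\tau_k(b)$ be the number of plays that spend $b$ units. For a CPI arm this is $b$. For a CPC arm it is the position of the $b$-th success in $X_k$. We set $\tau_k(0)=0$ and $\tau_k(\infty)=\infty$. The available arms in round $n$ form the observed set
$$A(n)=\{k:\ t_k(n-1)<\tau_k(B_k(n))\}.$$

A *scenario* specifies the billing modes, the rates and the sequences $a_k(T)$. The fixed budgets of [3] have $\rho=0$ and $a_k=\lceil c_kT\rceil$. The incremental budgets in its experiments have $a=0$ and $\rho=c$.

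In each round a policy plays an available arm or stays idle. It may randomize, and it may know $T$ and the scenario. It is *blind* if it does not use the endowments. B-KL-UCB is blind.

The regret $R^\pi(T)$ is the expected reward of the best policy that knows $\mu$, minus that of $\pi$. A policy is *uniformly good* in a scenario if $R^\pi(T)=o(T^x)$ for all $x>0$ and all $\mu\in\Theta$. This is weaker than the $O(\log T)$ requirement of [3].

## 3. PRELIMINARY RESULTS

### 3.1 Some notations

Number the arms so that $\mu_1>\dots>\mu_K$. Put $\mu_0=1$, $\mu_{K+1}=0$ and $\Delta_j=\mu_j-\mu_{j+1}$. Let $I$ be the Bernoulli KL divergence, and write
$$I_{ki}=I(\mu_k,\mu_i),\qquad \delta_i=\sum_{k>i}\frac{\mu_i-\mu_k}{I_{ki}}.$$

For a set $S$ of arms, put $g_S(0)=0$ and, for $n\ge1$,
$$g_S(n)=n-\sum_{k\in S}\tau_k(B_k(n)).$$
Define
$$W_S(n)=\max_{0\le n'\le n}g_S(n'),\qquad U_S(n)=n-\sum_{k\in S}t_k(n).$$
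Thus $U_S(n)$ counts the rounds spent outside $S$. The *shortage* $W_S(n)$ does not depend on the policy. A subscript $j$ stands for the set $[j]=\{1,\dots,j\}$, so $W_0(n)=n$. We omit the argument $n$ when it equals $T$.

Limits are taken as $T\to\infty$, and $o_P,O_P$ refer to probability under $\mu$. Constants $C$ never depend on $T$ or on the endowments.

### 3.2 Optimal policy

The greedy policy plays the available arm of largest mean. Its optimality is due to [3], and we need the following quantitative form.

**PROPOSITION 1.** *The greedy policy is optimal and has $U_j(n)=W_j(n)$ for all $j,n$. Every policy has $R^\pi(T)=\mathbb E[r(T)]$, where*
$$r(n)=\sum_{j=1}^K\Delta_j\,\big(U_j(n)-W_j(n)\big).\tag{1}$$
*Each term of this sum is nonnegative.*

## 4. REGRET LOWER BOUNDS

Let $\bar B_k$ be the lifetime budget of arm $k$, equal to $a_k$ if $\rho_k=0$ and to $\infty$ otherwise. If arm $k$ were slightly better than an arm $i<k$, the oracle would play it on the order of $\min\{\bar B_k,W_{i-1}\}$ times. The logarithm of this number is the evidence needed to exclude that possibility.

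For $j<k$, define
$$\ell_{k,j}(n)=\max_{i\le j}\frac{\log\big(1+\min\{\bar B_k,W_{i-1}(n)\}\big)}{I_{ki}},$$
$$\ell^\circ_{k,j}(n)=\min\Big\{\tau_k(\bar B_k),\ \max_{i\le j}\frac{\log(1+W_{i-1}(n))}{I_{ki}}\Big\}.$$
Set
$$\Lambda=\sum_{j=1}^{K-1}\Delta_j\Big(\sum_{k>j}\ell_{k,j}-W_j\Big)^+,\tag{2}$$
and define $\Lambda^\circ$ in the same way from $\ell^\circ$. Both lie in $[0,C\log T]$. We subtract $W_j$ because even the oracle spends that many rounds outside $[j]$.

**THEOREM 4.1.** *Fix a scenario and $\mu\in\Theta$.*

*(i) Every uniformly good policy satisfies $\mathbb E[(\Lambda-r(T))^+]=o(\log T)$. In particular,*
$$R^\pi(T)\ge\mathbb E[\Lambda]-o(\log T).$$

*(ii) If the policy is blind, and uniformly good for every choice of endowments, the same holds with $\Lambda^\circ$.*

If $\bar B_k\ge T^{1-o(1)}$ for all $k$, then $\Lambda^\circ=\Lambda+o(\log T)$, because $W_{i-1}\le T$.

For smaller budgets the bounds differ. Take CPI billing, $\rho=0$, $a_1=T$ and $a_k=\lceil T^{\beta_k}\rceil$ for $k>1$, with $0<\beta_k\le1$. Then
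$$\frac{\Lambda}{\log T}\to\sum_{k>1}\beta_k\frac{\mu_1-\mu_k}{I_{k1}},\qquad \frac{\Lambda^\circ}{\log T}\to\delta_1 .$$

## 5. REGRET UPPER BOUNDS

Let $f(v)=\log v+3\log\log v$ for $v\ge3$, and $f(v)=f(3)$ for $v<3$. If arm $k$ has been played $t$ times with empirical mean $\hat\mu_k$, its index with clock $v$ is
$$b_k(v)=\max\{q\in[\hat\mu_k,1]:\ tI(\hat\mu_k,q)\le f(v)\}.$$
The index equals 1 when $t=0$. Each algorithm below plays an available arm of largest score in round $n$, and idles only if $A(n)$ is empty.

- **B-KL-UCB** [3]. The score is $b_k(n)$.
- **L-KL-UCB** (local clock). The score is $b_k(\min\{N(n),\bar B_k\})$, where $N(n)=|\{n'\le n:A(n')=A(n)\}|$.
- **B-TS** (Thompson sampling). The score is an independent draw from $\mathrm{Beta}(1+t\hat\mu_k,\,1+t-t\hat\mu_k)$.

None of them uses $T$. With fixed budgets, L-KL-UCB restarts its clock whenever an arm runs out, and keeps all its samples.

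**THEOREM 5.1.** *In every scenario and for every $\mu\in\Theta$:*

*(i) L-KL-UCB satisfies $\mathbb E|r(T)-\Lambda|=o(\log T)$.*

*(ii) B-TS satisfies $\mathbb E|r(T)-\Lambda^\circ|=o(\log T)$.*

Both parts of Theorem 4.1 are therefore tight, and knowing the horizon gives no first-order gain. Since the sequences $a_k(T)$ are arbitrary, the error terms are uniform over all endowments.

## 6. CRITICAL BUDGETS

### 6.1 CPC case

Let all arms be billed per click. Fix $c_k>0$ and put $d_k=c_k/\mu_k$. We consider two families of scenarios:

- **Fixed:** $\rho=0$ and $a_k=c_kT+x_k\sqrt T+o(\sqrt T)$, with $x_k\in\mathbb R$.
- **Incremental:** $\rho=c$ and $a_k=x_k\sqrt T+o(\sqrt T)$, with $x_k\ge0$.

The models of [3] have $x=0$. Let $m$ be the least index with $d_1+\dots+d_m\ge1$, and assume that it exists and $m<K$. This is the index $k^\star$ of [3]. The instance is *critical* if the sum equals 1, and *separated* otherwise. Define
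$$\kappa=\sum_{k>m+1}\frac{\mu_{m+1}-\mu_k}{\min\{I_{km},\,2I_{k,m+1}\}},\qquad \sigma^2=\sum_{k\le m}\frac{c_k(1-\mu_k)}{\mu_k^2},\qquad z=\frac1\sigma\sum_{k\le m}\frac{x_k}{\mu_k}.$$

Let $\Phi$ be the standard normal distribution function. For a critical instance, put $p=\Phi(-z)$ with fixed budgets and $p=2\Phi(-z)$ with incremental budgets. For a separated instance, put $p=0$.

**THEOREM 6.1.** *In these scenarios, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge(1-p)\,\delta_m+p\,\kappa .$$
*For L-KL-UCB and B-TS the limit exists and equals this bound. For B-KL-UCB,*
$$\lim_{T\to\infty}\frac{R^\pi(T)}{\log T}=(1-p)\,\delta_m+p\,\delta_{m+1}.$$

For $x=0$ the constants are as follows.

| Budgets | Optimum, L-KL-UCB and B-TS | B-KL-UCB |
|---|---|---|
| Separated | $\delta_m$ | $\delta_m$ |
| Critical, fixed | $(\delta_m+\kappa)/2$ | $(\delta_m+\delta_{m+1})/2$ |
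| Critical, incremental | $\kappa$ | $\delta_{m+1}$ |

**COROLLARY 6.2.** *In the scenarios of Theorem 6.1:*

*(i) B-KL-UCB is suboptimal at every critical instance with $K\ge m+2$.*

*(ii) Its constant is at most twice the optimum. With $x=0$, the factor two is attained for incremental budgets and approached for fixed budgets.*

*(iii) For critical fixed budgets with $x=0$ and $K=m+1$, B-KL-UCB has constant $\delta_m/2$. Hence the regret lower bound $\delta_m$ in [3, Theorem 4.2] fails.*

Part (iii) does not affect the bound on play counts in that theorem. The step from counts to regret breaks down: with probability tending to $1/2$, the required plays of arm $m+1$ cost nothing.

### 6.2 CPI case

The factor two arises because a positive CPC shortage at criticality has order $\sqrt T$. Under CPI billing the shortage can be much smaller.

**PROPOSITION 2.** *Take three CPI arms with $\rho=0$ and $a=(T-\lceil T^\alpha\rceil,T,T)$, where $0<\alpha<1$. The optimal constant is*
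$$(\mu_2-\mu_3)\max\{1/I_{31},\ \alpha/I_{32}\},$$
*and B-TS attains it. B-KL-UCB has $\liminf R^\pi(T)/\log T\ge(\mu_2-\mu_3)/I_{32}$.*

The ratio is at least $\min\{1/\alpha,I_{31}/I_{32}\}$, which can be made arbitrarily large.

### 6.3 Numerical values

Take the twelve nonzero click rates in [3, Table 1], with equal incremental budgets and $m=6$ as in that paper's Figures 7 and 8. The formulas give $\delta_6\approx29.7$, $\delta_7\approx29.0$ and $\kappa\approx15.5$.

The constant of B-KL-UCB thus barely changes at criticality, which is consistent with the lack of degradation reported in [3]. The optimal constant falls by almost half. These are asymptotic values, not simulation results.

## 7. CONCLUSION

For Bernoulli arms with distinct means and budgets made of an endowment and a fixed refill rate, formula (2) gives the optimal regret up to $o(\log T)$. The evidence needed to compare two arms is set by the number of rounds that depend on the comparison. B-KL-UCB uses elapsed time instead, which costs up to a factor of two at critical CPC budgets. Thompson sampling makes this adjustment without modification. We make no optimality claim for the arbitrary sample-path-dependent budgets also considered in [3].

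## 9. PROOFS

### 9.1 Ordering lemma and proof of Proposition 1

Call a round *$S$-dry* if no arm of $S$ is available in it.

**LEMMA 9.1.** *For every policy, sample path and set $S$:*

*(a) $U_S(n)\ge W_S(n)$.*

*(b) If round $n$ is $S$-dry, then $U_S(n)=g_S(n)\ge1$.*

*(c) At most $W_S(n)$ of the first $n$ rounds are $S$-dry.*

*Proof.* We always have $t_k(n)\le\tau_k(B_k(n))$, with equality if $k\notin A(n)$. Since $U_S$ is nondecreasing, this gives (a) and (b). For (c), apply (b) to the last dry round $n'\le n$. Every dry round up to $n'$ is counted by $U_S(n')$. □

Under the greedy policy, $U_j$ increases only in $[j]$-dry rounds. Parts (a) and (c) then give $U_j(n)=W_j(n)$. The expected reward of any policy is
$$\mathbb E\sum_k\mu_kt_k(T)=\mathbb E\sum_j\Delta_j(T-U_j).$$
Together with (a), this proves Proposition 1. □

### 9.2 Lower bounds: an intermediate result

**LEMMA 9.2.** *Let $n=n(T)\le T$ be deterministic, with $n\to\infty$. Suppose that $\mathbb E[r(n)]=o(n^x)$ for every $x>0$ and every parameter in $\Theta$. Then, for $j<k$,*
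$$t_k(n)\ge\ell_{k,j}(n)-o_P(\log n).$$
*If the policy is blind and the hypothesis holds for every choice of endowments, then $\ell$ may be replaced by $\ell^\circ$.*

*Proof.* Fix $i<k$ and $\epsilon>0$. Obtain $\lambda$ from $\mu$ by raising the mean of arm $k$ to some $\lambda_k\in(\mu_i,\mu_{i-1})$. Put
$$J=I(\mu_k,\lambda_k),\quad S=[i-1],\quad S'=S\cup\{k\},\quad s=\min\{\bar B_k,W_S(n)\}.$$

*The cost of neglecting arm $k$.* If $\rho_k=0$, then $W_{S'}(n)\le(W_S(n)-a_k)^+$, and we set $\beta=1$. If $\rho_k>0$, set $\beta=\min\{\rho_k,1\}$. Since $g_S(n')\le n'$, we then have
$$g_{S'}(n')\le g_S(n')-\beta n'\le(1-\beta)g_S(n').$$
In both cases $W_S(n)-W_{S'}(n)\ge\beta s$.

Under $\lambda$, the set $S'$ consists of the $i$ best arms. Also $U_{S'}(n)\ge W_S(n)-t_k(n)$ by Lemma 9.1(a). Writing $r_\lambda$ for (1) computed with parameter $\lambda$, we get
$$r_\lambda(n)\ge(\lambda_k-\mu_i)\,(\beta s-t_k(n)).$$

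Let $E=\{Jt_k(n)\le\log(1+s)-2\epsilon\log n\}$. On $E$ we have $1+s\ge n^{2\epsilon}$ and $t_k(n)\le\log(1+s)/J$. Hence, for large $n$,
$$(1+s)\mathbf 1_E\le C\,r_\lambda(n).\tag{3}$$

*Change of measure.* Let $\mathcal G_u$ be generated by the policy's random seed, the entire reward sequences of the other arms, and $X_k(1),\dots,X_k(u)$. Then $s$ is $\mathcal G_0$-measurable. The availability of arm $k$ depends only on its observed rewards, so $t_k(n)$ is a bounded stopping time for $(\mathcal G_u)$.

Let $\chi_u$ be the log-likelihood ratio of $\mu$ to $\lambda$ on $\mathcal G_u$. It is a sum of $u$ i.i.d. terms of mean $J$ under $\mu$. Put
$$E'=E\cap\{\chi_{t_k(n)}\le Jt_k(n)+\epsilon\log n\}.$$
On $E$ we have $t_k(n)\le\log(1+n)/J$, so the strong law gives $\mathbb P_\mu[E\setminus E']\to0$. The event $E'$ belongs to $\mathcal G_{t_k(n)}$. By (3),
$$\mathbb P_\mu[E']=\mathbb E_\lambda\big[e^{\chi_{t_k(n)}}\mathbf 1_{E'}\big]\le n^{-\epsilon}\,\mathbb E_\lambda[(1+s)\mathbf 1_E]\le Cn^{-\epsilon}\,\mathbb E_\lambda[r_\lambda(n)]\to0 .$$
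Thus $\mathbb P_\mu[E]\to0$. Since $s\le n$, letting $\epsilon\downarrow0$ and $\lambda_k\downarrow\mu_i$ gives $t_k(n)\ge\log(1+s)/I_{ki}-o_P(\log n)$. Maximizing over $i\le j$ proves the first claim.

*Blind policies.* If $\rho_k>0$, then $\ell^\circ_{k,j}=\ell_{k,j}$. Otherwise, rerun the policy on the same rewards and seed with $a_k$ replaced by $\max\{a_k,T\}$. Let $t_k'(n)$ be the new count.

The two runs agree until arm $k$ has been played $\tau_k(a_k)$ times, so $t_k(n)\ge\min\{\tau_k(a_k),t_k'(n)\}$. The shortages $W_{i-1}$ for $i<k$ are unchanged. Applying the first claim to $t_k'(n)$ finishes the proof. □

### 9.3 Proof of Theorem 4.1

We have $U_j\ge\max\{W_j,\sum_{k>j}t_k(T)\}$. Lemma 9.2 with $n=T$, inserted in (1), gives $r(T)\ge\Lambda-o_P(\log T)$. Since $0\le(\Lambda-r(T))^+\le C\log T$, bounded convergence proves (i). Part (ii) follows in the same way from $\ell^\circ$. □

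### 9.4 Upper bounds: intermediate results

Let $\Gamma_j$ be the last round $n\le T$ with $g_j(n)>0$, or 0 if there is none. Define $\ell^\pi_{k,j}$ to be $\ell_{k,j}$ for L-KL-UCB and $\ell^\circ_{k,j}$ for B-TS. For B-KL-UCB, define
$$\ell^\pi_{k,j}=\max_{i\le j}\frac{\log(1+\Gamma_{i-1})}{I_{ki}}.$$

**LEMMA 9.3.** *For each of the three algorithms and each $\epsilon>0$, there is a random variable $Z\ge0$ with $\mathbb E[Z]\le C$ such that, for all $j$,*
$$U_j\le\max_{0\le n\le T}\Big\{g_j(n)+\sum_{k>j}\big(\ell^\pi_{k,j}-t_k(n)\big)^+\Big\}+\epsilon\log T+Z.\tag{4}$$

*Proof.* Fix $0<\zeta<\frac12\min_j\Delta_j$. We shall define *exceptional* rounds, whose expected number is at most $C$. We shall also define a random set $\mathcal L$ of *lost* arms, all with $\rho_k=0$, such that $Z_0=\sum_{k\in\mathcal L}\tau_k(a_k)$ has mean at most $C$. These will have the following property.

(∗) Suppose round $n$ is not exceptional, $i$ is the best available arm outside $\mathcal L$, and an arm $k>i$ is played. Then
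$$t_k(n-1)\,I(\mu_k+\zeta,\mu_i-\zeta)\le f(\min\{T,s+Z_0\}).$$
Here $s=\min\{\bar B_k,W_{i-1}\}$ for L-KL-UCB, $s=\Gamma_{i-1}$ for B-KL-UCB, and $s=W_{i-1}$ for B-TS.

For every algorithm, declare a round exceptional if the arm played has no earlier sample or has $\hat\mu_k>\mu_k+\zeta$. Each arm and sample size accounts for at most one such round, so Hoeffding's inequality bounds their expected number.

*L-KL-UCB.* Take $H_k$ from Lemma A.1, and let $V=\max_k|\{v\ge1:f(v)<H_k\}|$. Since $\sum_ve^{-f(v)}<\infty$, we have $\mathbb E[V]\le C$. Declare the rounds with $N(n)\le V$ exceptional. There are at most $2^KV$ of them.

Call arm $k$ lost if $\rho_k=0$ and $f(a_k)<H_k$. For $a_k\ge1$,
$$\mathbb E\big[\tau_k(a_k)\mathbf 1\{k\in\mathcal L\}\big]\le\frac{2a_k}{\mu_k}Ce^{-f(a_k)}+\mathbb E\Big(\tau_k(a_k)-\frac{2a_k}{\mu_k}\Big)^+.$$
The first term is bounded because $ae^{-f(a)}\le1$. For the second, $\tau_k(a)$ has mean at most $a/\mu_k$ and variance at most $a/\mu_k^2$. The inequality $(u-y)^+\le u^2/(4y)$ for $y>0$ then bounds it by $1/(4\mu_k)$. Hence $\mathbb E[Z_0]\le C$.

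In the situation of (∗), the clock $v$ of arm $i$ satisfies $f(v)\ge H_i$, so its index is at least $\mu_i-\zeta$. The index of the played arm $k$ is then also at least $\mu_i-\zeta$. This bounds the left side of (∗) by $f(\min\{N(n),\bar B_k\})$.

All rounds counted by $N(n)$ are $([i-1]\setminus\mathcal L)$-dry. Removing the lost arms increases $g_{i-1}$ by at most $Z_0$. Lemma 9.1(c) therefore gives $N(n)\le W_{i-1}+Z_0$, which proves (∗).

*B-KL-UCB.* Take $\mathcal L=\emptyset$ and declare the rounds $n\le V$ exceptional. The same index comparison gives the bound $f(n)$. Round $n$ is $[i-1]$-dry, so $n\le\Gamma_{i-1}$ by Lemma 9.1(b).

*B-TS.* Take $\mathcal L=\emptyset$. Consider the $v$-th round in which the best available arm is $i$, and put $y=\mu_i-\zeta$. We declare two further kinds of exceptional round.

The first kind occurs when all available scores are at most $y$. Given the past, let $P$ be the probability that the score of $i$ exceeds $y$. Let $P'$ be the probability that all other available scores are at most $y$. This kind has probability $(1-P)P'$, while arm $i$ is played with probability at least $PP'$. Its expected number is therefore at most
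$$\mathbb E\sum_n(1/P-1)\mathbf 1\{i\text{ is played in round }n\}.$$
Each sample size of arm $i$ contributes at most once, so Lemma A.2(a) bounds this by $C$.

The second kind occurs when some available $k>i$ has a score above $y$, although $\hat\mu_k\le\mu_k+\zeta$ and $t_k(n-1)I(\mu_k+\zeta,y)>f(v)$. By Lemma A.2(b), its conditional probability is at most $Ke^{-f(v)}$. This is summable over $i$ and $v$.

In any other round the played arm has a score above $y$, so the left side of (∗) is at most $f(v)$. Lemma 9.1(c) gives $v\le W_{i-1}$, proving (∗).

*Conclusion.* Fix $j$. Let $n_0$ be the last $([j]\setminus\mathcal L)$-dry round, or 0 if there is none. By Lemma 9.1(b),
$$U_j(n_0)\le U_{[j]\setminus\mathcal L}(n_0)\le g_j(n_0)+Z_0.$$
Each later round counted by $U_j$ plays some $k>j$, while the best available arm outside $\mathcal L$ is some $i\le j$.

If such a round is not exceptional, apply (∗) and use $\log(1+s+Z_0)\le\log(1+s)+Z_0$. For $\zeta$ small enough, this gives
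$$t_k(n-1)\le\ell^\pi_{k,j}+\frac{\epsilon}{K}\log T+C(1+Z_0).$$
For B-TS we also used the trivial bound $t_k(n-1)\le\tau_k(\bar B_k)$. These plays have distinct values of $t_k(n-1)$, all at least $t_k(n_0)$. Counting them and adding the exceptional rounds proves (4). □

The algorithms do not use the horizon, so Lemma 9.3 applies with any $n\ge2$ in place of $T$. For every parameter in $\Theta$ it yields
$$\mathbb E[r(n)]\le C\log n\quad\text{uniformly in the endowments.}\tag{5}$$
Lemma 9.2 is therefore available at intermediate times. We use it to show that the algorithms explore early enough to benefit from the shortages.

**LEMMA 9.4.** *For each of the three algorithms and each $j$,*
$$Y:=\max_{0\le n\le T}\Big\{g_j(n)+\sum_{k>j}\big(\ell_{k,j}(T)-t_k(n)\big)^+\Big\}\le\max\Big\{W_j,\sum_{k>j}\ell_{k,j}\Big\}+o_P(\log T).$$
*For B-TS the same holds with $\ell^\circ$ throughout.*

*Proof.* The argument is identical for $\ell$ and $\ell^\circ$. We use two facts about an earlier time $T'$.

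1. If $1+W_{i-1}(T)\le M(1+W_{i-1}(T'))$ for all $i\le j$, then $\ell_{k,j}(T)\le\ell_{k,j}(T')+C\log M$. This follows from the definitions.
2. If $T'\to\infty$ is deterministic, then $t_k(T')\ge\ell_{k,j}(T')-o_P(\log T)$. This follows from (5) and Lemma 9.2.

When $\log M=o_P(\log T)$, these facts bound all terms of $Y$ with $n\ge T'$ by $W_j+o_P(\log T)$.

Each $\tau_k(b)$ is a sum of $b$ i.i.d. gaps, which equal 1 for CPI and are geometric for CPC. Let $e_k$ and $\nu_k$ be their mean and variance. Put
$$D=\sum_{k\le j}\rho_ke_k,\qquad \omega^2=\sum_{k\le j}\rho_k\nu_k,\qquad Q=\sum_{k\le j}\tau_k(a_k).$$
Write $g_j(n)=G(n)-Q$ for $n\ge1$, and set $G(0)=0$. The process $G$ involves only gaps that come after the endowments. It is therefore independent of $Q$, and its law does not depend on the endowments. By the strong law, $G(n)/n\to1-D$.

*Case 1: $D>1$, or $D=1$ and $\omega=0$.* Here $\sup_nG(n)$ is almost surely finite, so $W_j=O_P(1)$. Hence $Y\le\sum_{k>j}\ell_{k,j}+O_P(1)$.

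*Case 2: $D<1$.* Take $T'=T-\lceil\log^2T\rceil$. Shortages grow by at most one per round, so fact 1 holds with $M=1+T-T'$. This handles $n\ge T'$.

Apply the strong law to the gaps read backwards from $\tau_k(B_k(T))$. With probability tending to one,
$$g_j(T)-g_j(n)\ge\tfrac12(1-D)(T-n)\quad\text{for all }1\le n<T'.$$
The corresponding terms of $Y$ are at most $W_j-\frac12(1-D)\log^2T+C\log T$, which is below $W_j$ for large $T$. The term $n=0$ equals $\sum_{k>j}\ell_{k,j}$.

*Case 3: $D=1$ and $\omega>0$.* By Donsker's theorem, $G(\lfloor uT\rfloor)/(\omega\sqrt T)$ converges weakly to Brownian motion on $u\in[0,1]$. The maximum of Brownian motion has a continuous law, and $Q$ is independent of $G$. Given $\eta>0$, we can thus choose $y>0$ and then an integer $h$ so that, for large $T$, the following hold together with probability at least $1-\eta$:

- $|\max_{1\le n\le T}g_j(n)|\ge3y\sqrt T$.
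- $G$ varies by at most $y\sqrt T$ on every subinterval of $[0,T]$ of length at most $\lceil T/h\rceil$.

Work on this event. If the maximum is negative, then $Y\le\sum_{k>j}\ell_{k,j}$.

Otherwise let $n$ attain $Y$. Since $Y\ge W_j$, we have $g_j(n)\ge W_j-C\log T\ge2y\sqrt T$. Let $T'$ be the largest grid point $\lfloor uT/h\rfloor$, $u\in\{0,\dots,h\}$, that does not exceed $n$. Then $G(T')-Q\ge y\sqrt T$. In particular $T'\ge\lfloor T/h\rfloor$ and $g_j(T')\ge y\sqrt T$.

Let $q\le j$ be the largest index with $\rho_q>0$. For $i\le q$,
$$W_{i-1}(T')\ge g_j(T')+\rho_qT'\ge\rho_q\lfloor T/h\rfloor,\qquad W_{i-1}(T)\le T.$$
For $q<i\le j$, the arms $i,\dots,j$ are not refilled, so
$$W_{i-1}(T')\ge y\sqrt T,\qquad W_{i-1}(T)\le\max_{0\le n'\le T}G(n')=O_P(\sqrt T).$$
Fact 1 thus holds with $M=O_P(1)$. Fact 2 holds simultaneously at the $h$ nonzero grid points. Hence $Y\le W_j+o_P(\log T)$ on our event. Since $\eta$ is arbitrary, the lemma follows. □

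### 9.5 Proof of Theorem 5.1

Since $Y\le W_j+C\log T$, the error in Lemma 9.4 is at most $C\log T$. Its expectation is therefore $o(\log T)$. Inserting Lemmas 9.3 and 9.4 in (1), and letting $\epsilon\downarrow0$, gives $\mathbb E[(r(T)-\Lambda)^+]=o(\log T)$ for L-KL-UCB.

By (5) the algorithm is uniformly good, so Theorem 4.1(i) gives the reverse estimate. For B-TS, use $\ell^\circ$ and Theorem 4.1(ii). □

### 9.6 Oversampling by B-KL-UCB

**LEMMA 9.5.** *Suppose that, for some $\gamma>0$ and all large $T$, we have $B_k(n)\ge\gamma n$ for all $k$ and $n\le T$. Fix $i<k$ and $\epsilon\in(0,1)$, and put $T_0=\lceil T^{1-\epsilon}\rceil$. On the event that the greedy policy plays arm $i$ at least $\log^2T$ times after $T_0$, B-KL-UCB satisfies*
$$t_k(T)\ge(1-\epsilon)\frac{\log T}{I_{ki}}-o_P(\log T).$$

*Proof.* We discard events of vanishing probability throughout. Since $t_i=U_{i-1}-U_i$, equations (1) and (5) show that $t_i$ differs from its greedy value by $O_P(\log T)$ at both $T_0$ and $T$. So B-KL-UCB plays $i$ at least $\frac12\log^2T$ times after $T_0$.

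Let $n$ be the last such round, and fix a small $\zeta>0$. By the strong law and Pinsker's inequality, the index of $i$ in that round is at most $y=\mu_i+\zeta<1$.

If $k\notin A(n)$, then $t_k(T)\ge\gamma T_0$ and we are done. Otherwise the index of $k$ is at most $y$. Hence $\hat\mu_k\le y$ and
$$t_k(n-1)\,I(\hat\mu_k,y)\ge f(n)\ge(1-\epsilon)\log T.$$
As $I(\hat\mu_k,y)\le I(0,y)<\infty$, this forces $t_k(n-1)\ge(\log T)/C$. The strong law then gives $\hat\mu_k\ge\mu_k-\zeta$. Therefore $t_k(T)\ge(1-\epsilon)\log T/I(\mu_k-\zeta,y)$, and we let $\zeta\downarrow0$. □

### 9.7 Proof of Theorem 6.1

*Shortages.* By the law of large numbers, $W_j/T$ has a positive limit in probability for $j<m$. If $d_1+\dots+d_j>1$, then $W_j$ and $\Gamma_j$ are $O_P(1)$. Indeed, for fixed budgets they vanish with probability tending to one, and for incremental budgets the process $G$ of Lemma 9.4 tends to $-\infty$.

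For a critical instance, let $\xi$ be standard normal. Then
$$\frac{\max_{1\le n\le T}g_m(n)}{\sigma\sqrt T}\ \Rightarrow\ \begin{cases}\xi-z&\text{(fixed budgets)},\\ |\xi|-z&\text{(incremental budgets)}.\end{cases}$$
The first limit is the central limit theorem for $T-\sum_{k\le m}\tau_k(a_k)$. The second follows from Donsker's theorem and the reflection principle, since $\sum_{k\le m}\tau_k(a_k)/\sqrt T\to\sigma z$ in probability.

Neither limit has an atom at zero. So the event $\mathcal E=\{W_m>0\}$ has probability tending to $p$. On $\mathcal E$ we have $\log W_m=\frac12\log T+O_P(1)$, and off $\mathcal E$ we have $W_m=\Gamma_m=0$. For a separated instance, set $\mathcal E=\emptyset$.

*The optimal constant.* All lifetime budgets are at least of order $T$, so $\Lambda^\circ=\Lambda+O(1)$.

Off $\mathcal E$, the terms $j<m$ of (2) vanish with probability tending to one. For $k>j\ge m$ we have $\ell_{k,j}=\log T/I_{km}+O_P(1)$. Exchanging the sums gives $\Lambda=\delta_m\log T+o_P(\log T)$.

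On $\mathcal E$, the term $j=m$ vanishes as well. For $k>j>m$,
$$\ell_{k,j}=\max\Big\{\frac1{I_{km}},\frac1{2I_{k,m+1}}\Big\}\log T+O_P(1).$$
Thus $\Lambda=\kappa\log T+o_P(\log T)$ on $\mathcal E$. Bounded convergence and Theorems 4.1 and 5.1 prove the first two assertions.

*B-KL-UCB, upper bound.* For $j\le m$, the shortage $W_{j-1}$ has order $T$, so $\ell^\pi_{k,j}\le\ell_{k,j}+O_P(1)$. By Lemmas 9.3 and 9.4, the $j$-th term of (1) is at most the $j$-th term of (2), plus $o_P(\log T)$.

For $j>m$, Lemma 9.3 gives $U_j-W_j\le\sum_{k>j}\ell^\pi_{k,j}+o_P(\log T)$. Up to $O_P(1)$, the quantity $\ell^\pi_{k,j}$ is at most $\log T/I_{km}$ off $\mathcal E$, and at most $\log T/I_{k,m+1}$ on $\mathcal E$. Hence
$$r(T)\le\big(\delta_m\mathbf 1_{\mathcal E^c}+\delta_{m+1}\mathbf 1_{\mathcal E}\big)\log T+o_P(\log T).\tag{6}$$

*B-KL-UCB, lower bound.* Off $\mathcal E$, Theorem 4.1 gives the reverse of (6).

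On $\mathcal E$, the greedy policy plays arm $m+1$ at least $W_m(T)-W_m(T_0)-O_P(1)$ times after $T_0$. Since $W_m(T_0)=O_P(\sqrt{T_0})$, this exceeds $\log^2T$ outside an event of vanishing probability. Apply Lemma 9.5 with $i=m+1$ and arbitrarily small $\epsilon$. On $\mathcal E$ it gives
$$r(T)\ge\sum_{j>m}\Delta_j\Big(\sum_{k>j}t_k(T)-W_j\Big)\ge\delta_{m+1}\log T-o_P(\log T).$$
So (6) holds with equality. Lemma 9.3 gives $0\le r(T)\le C\log T+Z$ with $\mathbb E[Z]\le C$, which allows us to take expectations. □

### 9.8 Proofs of Corollary 6.2 and Proposition 2

For $k>m+1$,
$$I_{k,m+1}<\min\{I_{km},2I_{k,m+1}\}\le2I_{k,m+1}.$$
Hence $\delta_{m+1}\le2\kappa$, and $\kappa<\delta_{m+1}$ when $K\ge m+2$. This proves (i) and the upper bound in (ii).

For sharpness, take $K=3$, $c=(\mu_1,1,1)$ and $x=0$, so that $m=1$. If $\mu_3$ is close enough to $\mu_2$, then $I_{31}\ge2I_{32}$ and $\delta_2=2\kappa$. The ratio is then exactly 2 for incremental budgets. For fixed budgets it is $(\delta_1+\delta_2)/(\delta_1+\delta_2/2)$, which tends to 2 as $\mu_3\uparrow\mu_2$.

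For (iii), $K=m+1$ gives $\delta_{m+1}=0$, and $p=1/2$. □

In Proposition 2 we have $W_0=T$, $W_1=\lceil T^\alpha\rceil$ and $W_2=0$. Substituting in (2) gives the stated constant for both $\Lambda$ and $\Lambda^\circ$.

The greedy policy plays arm 2 in the last $\lceil T^\alpha\rceil$ rounds. Lemma 9.5 therefore gives $t_3(T)\ge\log T/I_{32}-o_P(\log T)$ for B-KL-UCB. Finally, $r(T)\ge(\mu_2-\mu_3)t_3(T)$ by (1). □

## APPENDIX

## A. CONCENTRATION INEQUALITIES

Let $\hat\mu_{k,t}$ be the mean of the first $t$ rewards of arm $k$. The first estimate is standard; see [12, Chapter 10].

**LEMMA A.1.** *Let $y=\mu_k-\zeta\in(0,\mu_k)$, and put*
$$H_k=\sup_{t\ge1}\ tI(\hat\mu_{k,t},y)\mathbf 1\{\hat\mu_{k,t}<y\}.$$
*Then $\mathbb P[H_k>u]\le e^{-u}/I(y,\mu_k)$ for all $u\ge0$.*

*Proof.* For $q\le y$ we have $I(q,\mu_k)\ge I(q,y)+I(y,\mu_k)$. By Chernoff's bound, the $t$-th term exceeds $u$ with probability at most $e^{-u-tI(y,\mu_k)}$. Summing over $t$ gives the claim. □

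**LEMMA A.2.** *Fix $y\in(0,1)$. Given the first $t$ rewards of arm $k$, let $P_t$ be the probability that its B-TS score exceeds $y$.*

*(a) If $y<\mu_k$, then $\sum_{t\ge0}\mathbb E[1/P_t-1]<\infty$.*

*(b) If $t\ge1$ and $\hat\mu_{k,t}<y$, then $P_t\le e^{-tI(\hat\mu_{k,t},y)}$.*

*Proof.* Part (a) is due to Agrawal and Goyal [1], who show that the summands are bounded and decay exponentially in $t$. For (b), the beta–binomial identity gives
$$P_t=\mathbb P[\mathrm{Bin}(t+1,y)\le t\hat\mu_{k,t}]\le\mathbb P[\mathrm{Bin}(t,y)\le t\hat\mu_{k,t}],$$
and Chernoff's bound applies. □
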